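# Factor Structure Is Necessary for Dimension-Free Precision Matrix Estimation: Entropy, Capacity, and the End of the Second Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dense precision matrix estimators can be computed without fitting a factor model, but their consistency proofs assume one. We show that any guarantee that is uniform in the number of outcomes needs this assumption. Let $\Sigma$ be any $p\times p$ covariance matrix with eigenvalues at least one and variances at most $M$. Suppose that some estimator that ignores the labels of the outcomes has small Stein risk at $\Sigma$ from $n$ Gaussian observations. Then $\Sigma$ is close to an exact factor model with $M^{n/2+o(n)}$ factors, whatever the value of $p$. The exponent is the Shannon capacity of the Gaussian channel, and it is sharp. When $n=o(\log p)$, we also characterize the optimal risk at each $\Sigma$. One model-free estimator attains it at all $\Sigma$ simultaneously, using $(1+o(1))n$ observations and nearly linear time. The required sample size is governed by the entropy of the loadings. Principal component and ridgeless regression, in contrast, can exploit only $O(n)$ factors.

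**Keywords:** Precision Matrix, Factor Models, Instance Optimality, Compound Decisions, Double Descent

## 1. Introduction

Many panels in economics and finance are very wide and short. For such data one wants a precision matrix estimator whose error does not grow as outcomes are added. Sparsity does not deliver this, because locating the nonzero entries costs at least order $\log p$ observations. Hidden factors can deliver it.

Caner, Capponi, Daniele and Stojnic (2025), henceforth CCDS, construct dense estimators from projection and ridgeless regressions. Their coefficient bound for ridgeless regression allows exponentially many outcomes, and their simulations show the error falling again once $p$ exceeds $n$. The estimators never fit a factor model, which enters only through the proofs. This raises the question of whether the factor model is needed at all. Some other dense structure, or some better estimator, might give consistency from a number of observations that does not depend on $p$.

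We answer this question with three results.

First, factor structure is necessary. Let $R_n(\Sigma)$ be the best risk available to an oracle that knows $\Sigma$ up to a relabeling of the outcomes. Let $\Delta_K(\Sigma)$ measure the correlation left after the best $K$ factors are removed. For all $n$, $p$, $K$ and $\delta>0$, Theorem 3 gives
$$
\Delta_K(\Sigma)\le R_n(\Sigma)+C\left\{(M+\delta)^{n/2}/K\right\}^{c},
$$
where $C,c>0$ depend only on $M$ and $\delta$. Hence the dimension-free minimax risk of any class closed under relabeling converges to its distance from exact factor models. The base $M$ cannot be lowered.

Second, one estimator is optimal at every covariance matrix when $n=o(\log p)$. It groups outcomes with matching histories and then performs an analysis of variance. With $o(n)$ additional observations it asymptotically does as well as the oracle. The optimal risk is described by a single Bayesian regression.

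Third, the relevant complexity is the logarithm of the number of distinguishable loading vectors. Exponentially many factors can be handled when this entropy is small. The principal component and ridgeless estimators of CCDS, like eigenvalue shrinkage, can exploit at most $4n$ factors.

The converse for general estimators is informative when $n=O(\log p)$. This restriction is unavoidable, since sparse matrices become estimable beyond that range. The bound of $4n$ factors is informative whenever $p/n\to\infty$.

**Previous Literature:** Bing et al. (2021), Bunea et al. (2022), Fan et al. (2013), CCDS and Chang et al. (2026) assume a factor model and derive guarantees from it. Chamberlain and Rothschild (1983) derive an approximate factor structure from a condition on population eigenvalues. We know of no earlier result that derives one from estimability. Without structural assumptions, Ledoit and Wolf (2018) optimize Stein's loss among rotation-equivariant estimators, and Lu (2026) finds minimax rates for scalar regression functionals. Both work with $p$ proportional to $n$.

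Our oracle comes from compound decision theory (Robbins, 1951; Greenshtein and Ritov, 2009). Orlitsky and Suresh (2015) and Valiant and Valiant (2016) use it for discrete distributions, and Xin and Zhao (2023) apply compound decision ideas to covariance entries. Han and Niles-Weed (2024) show that permutation mixtures are nearly independent. We prove the version we need by a soft-covering calculation (Wyner, 1975; Hayashi, 2006). We also use channel simulation by rejection sampling (Harsha et al., 2010), a chain-rule pigeonhole argument as in Raghavendra and Tan (2012), and the random coding argument of Shannon (1948). Grouping similar units is familiar from Bunea et al. (2020) and Bonhomme et al. (2022), and Archakov and Hansen (2024) study the associated block algebra.

Section 2 gives the setting and Section 3 the estimator. Section 4 contains the results, and Section 5 concludes. All proofs are in the Appendix.

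## 2. Model and Assumptions

The data form an $n\times p$ matrix $Y$. Its $j$-th column $y_j$ is the history of outcome $j$. The target is $\Theta=\Sigma^{-1}$.

**Assumption 1.** *The rows of $Y$ are independent $N(0,\Sigma)$ vectors.*

**Assumption 2.** *$\Sigma\succeq I_p$ and $\max_j\Sigma_{jj}\le M$, for a constant $M>1$.*

Both assumptions hold throughout. They impose neither sparsity nor a factor model, and $\|\Sigma\|_2$ may be of order $p$. Setting the eigenvalue floor to one fixes the units. Some floor is needed, because outcomes that come in almost identical pairs can be paired up from a few observations.

We use Stein's loss per outcome,
$$
L(\hat\Theta,\Sigma)=\frac1p\left\{\operatorname{tr}(\hat\Theta\Sigma)-\log\det(\hat\Theta\Sigma)-p\right\},
$$
which is infinite unless $\hat\Theta$ is positive definite. This loss registers many small links. Under a pervasive factor, for example, deleting the off-diagonal part of $\Theta$ has a vanishing row-wise $l_2$ cost but a Stein cost of order one. Section 4.5 treats the row-wise loss.

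An estimator is *label-free* if permuting the columns of $Y$ permutes its rows and columns in the same way. The estimators of CCDS, shrinkage, thresholding and the graphical lasso are all label-free. For a permutation $\pi$, write $\Sigma^\pi=(\Sigma_{\pi(i)\pi(j)})$ and set
$$
R_n(\Sigma)=\inf_{\hat\Theta}\max_{\pi}E_{\Sigma^\pi}L(\hat\Theta,\Sigma^\pi).
$$
The estimator in this infimum may depend on $\Sigma$. Every label-free estimator has risk at least $R_n(\Sigma)$ at $\Sigma$. Every class that contains $\Sigma$ and is closed under relabeling has minimax risk at least $R_n(\Sigma)$.

We measure the distance from a factor model by the determinant criterion of Howe (1955):
$$
\Delta_K(\Sigma)=\min\left\{-\tfrac1p\log\det\operatorname{corr}(\Psi):\ \Sigma=AA'+\Psi,\ A\in\mathbb R^{p\times K},\ \Psi\succeq I_p\right\}.
$$
Here $\operatorname{corr}(\Psi)$ is the correlation matrix of $\Psi$. The quantity $\Delta_K$ lies in $[0,\log M]$, is nonincreasing in $K$, and is zero for $K\ge p$. It is zero exactly when $\Psi$ can be taken diagonal.

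*Notation.* Put $S=M-1$, $\ell=p^{-1}\log\det\Sigma$ and $\varphi(x)=x-1-\log x$. Fix $\delta>0$ and let
$$K_n=(M+\delta)^{n/2}.$$
The constants $C,c>0$ depend only on $M$ and $\delta$, and may change between lines. Vector norms are Euclidean. We write $I(\cdot\,;\cdot)$ for mutual information, $h$ for differential entropy, and $KL$ for Kullback–Leibler divergence.

## 3. The Matching Estimator

Write $\Sigma=I_p+BB'$ and call the rows $b_1,\dots,b_p$ of $B$ the *loadings*. They satisfy $\|b_j\|^2\le S$, and $B$ may have rank $p$.

Our benchmark is a regression for one randomly chosen outcome. Let $J$ be uniform on $\{1,\dots,p\}$, and let $g_t\sim N(0,I)$ and $\varepsilon_t\sim N(0,1)$, all independent. Set
$$
z_t=g_t'b_J+\varepsilon_t,\qquad \mathcal H_n=\sigma(g_t,z_t:t\le n).
$$
For a $\sigma$-field $\mathcal H$, let
$$
v(\mathcal H)=1+E\left[\|b_J-E[b_J\mid\mathcal H]\|^2\mid\mathcal H\right],
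$$
and define
$$
\Phi_n(\Sigma)=E\log v(\mathcal H_n)-\ell. \tag{1}
$$
This quantity depends on $B$ only through $BB'$.

**Lemma 1.** *Let $\psi(b;\beta,w)=\log w+(1+\|b-\beta\|^2)/w-1$. Then*
$$E\log v(\mathcal H)=\min E\,\psi(b_J;\beta,w),$$
*where the minimum is over $\mathcal H$-measurable vectors $\beta$ and scalars $w>0$. In particular, enlarging $\mathcal H$ cannot increase $E\log v(\mathcal H)$.*

The optimal $\beta$ depends on unobserved factors. However, two outcomes with the same history have the same $\beta$, so it cancels from their difference. This suggests the following estimator.

**Definition 1.** *Let $5\le m\le n$, suppose that $n+2m$ observations are available, and set $\eta=p^{-1/(4n)}$.*

*(i) Put outcomes $i$ and $j$ in the same group if $\lfloor y_{it}/\eta\rfloor=\lfloor y_{jt}/\eta\rfloor$ for all $t\le n+m$. Let $\hat N$ be the number of groups.*

*(ii) Let $P_0$ project orthogonally onto the vectors that are constant on each group. For $1\le k\le\hat N$, let $P_k$ project orthogonally onto the vectors that are supported on group $k$ and sum to zero. Write $q_k=\operatorname{rank}P_k$.*

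*(iii) With $\hat\Sigma$ the second-moment matrix of the last $m$ observations, set*
$$
\hat\Theta_{\rm MT}=\sum_{k:\,q_k>0}\frac{q_k}{\operatorname{tr}(P_k\hat\Sigma)}\,P_k .
$$

The estimator is label-free and almost surely positive definite. It uses neither $M$ nor a number of factors. The groups and coefficients are found by sorting, in $O(np\log p)$ operations.

## 4. Optimality and Necessity

### 4.1 The Optimal Risk at Each Covariance Matrix

**Theorem 1.** *For every $p$ and every $\Sigma$, the following hold.*

*(i) For $n\ge1$,*
$$R_n(\Sigma)\ge\Phi_n(\Sigma)-C(K_n/p)^c .$$

*(ii) For $5\le m\le n$,*
$$E\,L(\hat\Theta_{\rm MT},\Sigma)\le\left(1+\frac{32}m\right)\Phi_n(\Sigma)+C\sqrt{\frac nm}\;p^{-1/(4n)} .$$

*(iii) Consequently,*
$$R_{n+2m}(\Sigma)\le E\,L(\hat\Theta_{\rm MT},\Sigma)\le\left(1+\frac{32}m\right)R_n(\Sigma)+C\sqrt{\frac nm}\;p^{-c/n}.$$

Remarks.

1. **Instance optimality.** Let $n\to\infty$ with $n=o(\log p)$, and take $m=\lceil\max(\sqrt n,\,n^2/\log p)\rceil$. Then $m=o(n)$, and the right side of (iii) is $R_n(\Sigma)+o(1)$ uniformly in $\Sigma$. Knowing the entire covariance matrix up to labels is therefore worth only $o(n)$ observations.

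2. **Hidden factors.** The regression behind (1) observes all the factors and knows the distribution of the loadings. The estimator matches it with neither, and with no condition on factor strength.

### 4.2 Complexity: The Entropy of the Loadings

Define the cost of replacing the loadings by $N$ representative vectors:
$$
Q_N(\Sigma)=\min_{\beta_1,\dots,\beta_N}\frac1p\sum_{j=1}^p\min_{k\le N}\log\left(1+\|b_j-\beta_k\|^2\right)-\ell .
$$

**Theorem 2.** *(i) For all $n,N\ge1$,*
$$Q_N(\Sigma)-C(K_n/N)^c\le\Phi_n(\Sigma)\le Q_N(\Sigma)+C\sqrt{\frac{\log 2N}{n}} .$$

*(ii) For $n\ge K+3$,*
$$\Phi_n(\Sigma)\le\Delta_K(\Sigma)+\frac{K+2}{n-K-2}.$$

Let $H(\epsilon)=\log\min\{N:Q_N\le\epsilon\}$ and $n(\epsilon)=\min\{n\ge1:\Phi_n\le\epsilon\}$.

**Corollary 1.** *For $0<\epsilon<1$,*
$$
\frac{2H(2\epsilon)-C\log(2/\epsilon)}{\log(M+\delta)}\le n(\epsilon)\le\frac{C\{1+H(\epsilon/2)\}}{\epsilon^2}.
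$$

At a fixed accuracy, the entropy of the loadings thus determines the sample size in a wide cross-section. For exact $K$-factor models, part (ii) gives the usual order $(K+1)/n$.

### 4.3 Necessity of Factor Structure

**Theorem 3.** *For all $n,p,K\ge1$ and every $\Sigma$,*
$$\Delta_K(\Sigma)\le R_n(\Sigma)+C(K_n/K)^c .$$

So if any label-free estimator has risk at most $\epsilon$ at $\Sigma$, then $\Delta_K(\Sigma)\le2\epsilon$ with $K=\lceil (C/\epsilon)^{1/c}K_n\rceil$. This number of factors does not depend on $p$.

**Corollary 2.** *For each $p$, let $\mathcal C_p$ be a class of matrices that satisfy Assumption 2, closed under relabeling. Then*
$$
\lim_{n\to\infty}\ \sup_p\ \inf_{\hat\Theta}\ \sup_{\Sigma\in\mathcal C_p}E\,L(\hat\Theta,\Sigma)
=\lim_{K\to\infty}\ \sup_p\ \sup_{\Sigma\in\mathcal C_p}\Delta_K(\Sigma).
$$

Consistency uniformly in $p$ is therefore possible if and only if the class is uniformly approximated by exact factor models.

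CCDS leave the extension to approximate factor models for future work. The next result shows that no such extension is possible in our loss when the panel is sufficiently wide.

**Corollary 3.** *Let $\Sigma=A_0A_0'+\Psi_0$, where $\operatorname{rank}A_0=o(p)$, $\Psi_0\succeq I_p$ and $\|\Psi_0\|_2=O(1)$. If $p\to\infty$ and $\limsup n/\log p<2/\log M$, then*
$$R_n(\Sigma)\ge-\tfrac1p\log\det\operatorname{corr}(\Psi_0)-o(1).$$

In this range, none of the loss due to idiosyncratic correlation can be recovered, even if $\Psi_0$ is sparse. For scale, $2\log p/\log M\approx59$ when $p=5000$ and $M=4/3$. This figure is only indicative, since we have not optimized the finite-sample constants.

### 4.4 Signal: A Sharp Capacity

Consider $N$ independent sectors of equal size, each with its own factor:
$$\Sigma_{ij}=1\{i=j\}+S\cdot1\{i\text{ and }j\text{ are in the same sector}\}. \tag{2}$$

**Theorem 4.** *In model (2), let $n\to\infty$, $n=o(\log p)$ and $n^{-1}\log N\to\gamma\in(0,\infty)$.*

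*(i) If $K=o(N)$, then $\Delta_K(\Sigma)\to\log M$.*

*(ii) If $\gamma<\frac12\log(1+S)$, then $R_n(\Sigma)\to0$, and the matching estimator attains this limit.*

*(iii) If $\gamma>\frac12\log(1+S)$, then $R_n(\Sigma)\to\log M$, the limiting risk of the constant estimator $I_p/M$.*

By (i) and (ii), Theorem 3 becomes false if $M+\delta$ is replaced by any base below $M$. The threshold is the capacity of a Gaussian channel with signal-to-noise ratio $S$. The factor histories play the role of codewords, and each outcome is a noisy copy of one of them.

### 4.5 Row-Wise Loss

The obstruction also appears in the row-wise loss of CCDS.

**Theorem 5.** *Every label-free estimator, symmetric or not, satisfies*
$$
E\max_{j}\|\hat\Theta_j-\Theta_j\|^2\ \ge\ \frac1p E\|\hat\Theta-\Theta\|_F^2\ \ge\ \frac1p\sum_{i\ne j}\Theta_{ij}^2-C(K_n/p)^c ,
$$
*where $\Theta_j$ denotes row $j$.*

When $p\gg K_n$, the row-wise risk can vanish only if the off-diagonal part of an average row is already negligible.

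### 4.6 Double Descent

For fixed $n$, Theorem 1(i) says that no second descent in $p$ can end below $\Phi_n$. The standard dense estimators can stop much higher.

**Theorem 6.** *Let $\hat\Theta=\Lambda+Z$ be symmetric and positive definite, with $\Lambda$ diagonal and $\operatorname{rank}Z\le r\le p$. Then*
$$L(\hat\Theta,\Sigma)\ge\Delta_{2r}(\Sigma)-C\sqrt{r/p}.$$

Remarks.

1. **Estimators covered.** In nodewise principal component, ridge and ridgeless regression, the $j$-th coefficient vector lies in the row space of $Y$ with column $j$ deleted. For any tuning and any diagonal normalization, the resulting matrix has the form $\Lambda+WY$. Its symmetric part is covered with $r=2n$. Eigenvalue shrinkage is covered with $r=n$. When $p/n\to\infty$, consistency of any of these estimators requires $\Delta_{4n}(\Sigma)\to0$.

2. **An exponential gap.** In model (2), these estimators have loss at least $\log M-o(1)$ whenever $n\ll N\ll p$, by (A.6) below. The matching estimator has vanishing risk up to $N=(M-\delta)^{n/2}$ sectors, provided $n=o(\log p)$.

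## 5. Conclusion

A dense precision matrix estimator need not fit a factor model. It can, however, be consistent uniformly in the number of outcomes only where such a model approximately holds. The number of factors may be exponential in the sample size, with an exponent set by the signal-to-noise ratio.

Our lower bounds extend to $n=(2-o(1))\log p/\log M$, while the optimality of the matching estimator is proved for $n=o(\log p)$. Whether a single estimator is optimal throughout the intermediate range remains open.

## References

Archakov, I. and P. R. Hansen (2024). A canonical representation of block matrices with applications to covariance and correlation matrices. *Review of Economics and Statistics* 106.

Bing, X., F. Bunea, S. Strimas-Mackey and M. Wegkamp (2021). Prediction under latent factor regression: Adaptive PCR, interpolating predictors and beyond. *JMLR* 22.

Bonhomme, S., T. Lamadon and E. Manresa (2022). Discretizing unobserved heterogeneity. *Econometrica* 90.

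Bunea, F., C. Giraud, X. Luo, M. Royer and N. Verzelen (2020). Model assisted variable clustering: Minimax-optimal recovery and algorithms. *Annals of Statistics* 48.

Bunea, F., S. Strimas-Mackey and M. Wegkamp (2022). Interpolating predictors in high-dimensional factor regression. *JMLR* 23.

Caner, M., A. Capponi, M. Daniele and M. Stojnic (2025). A non-asymptotic class of dense precision matrix estimators: Complexity, signal, and double descent. arXiv:2507.04663.

Chamberlain, G. and M. Rothschild (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51.

Chang, J., Y. Ding, Z. Shi and B. Zhang (2026). Zero variance portfolio. arXiv:2602.19462.

Fan, J., Y. Liao and M. Mincheva (2013). Large covariance estimation by thresholding principal orthogonal complements. *JRSS B* 75.

Greenshtein, E. and Y. Ritov (2009). Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes–Monograph Series* 57.

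Han, Y. and J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Harsha, P., R. Jain, D. McAllester and J. Radhakrishnan (2010). The communication complexity of correlation. *IEEE Transactions on Information Theory* 56.

Hayashi, M. (2006). General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Transactions on Information Theory* 52.

Howe, W. G. (1955). *Some Contributions to Factor Analysis*. Oak Ridge National Laboratory.

Ledoit, O. and M. Wolf (2018). Optimal estimation of a large-dimensional covariance matrix under Stein's loss. *Bernoulli* 24.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Orlitsky, A. and A. T. Suresh (2015). Competitive distribution estimation: Why is Good–Turing good. *NeurIPS*.

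Raghavendra, P. and N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Second Berkeley Symposium*.

Shannon, C. E. (1948). A mathematical theory of communication. *Bell System Technical Journal* 27.

Valiant, G. and P. Valiant (2016). Instance optimal learning of discrete distributions. *STOC*.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory* 21.

Xin, H. and S. D. Zhao (2023). A compound decision approach to covariance matrix estimation. *Biometrics* 79.

# Appendix

Appendix A proves the theorems and corollaries. It relies on Lemma 1 and four auxiliary lemmas, all proved independently in Appendix B.

Throughout, $G$ has rows $g_1',\dots,g_n'$ and $z=(z_1,\dots,z_n)'$. Given $G$, let $r_j$ be the density of $N(Gb_j,I_n)$ with respect to $\nu=N(0,MI_n)$, and let $\bar r=p^{-1}\sum_jr_j$.

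## Appendix A

**Proof of Theorem 1.**

(i) Draw $\pi$ uniformly and generate $Y$ as in Lemma B.3. Given $\pi$, its rows are independent $N(0,\Sigma^\pi)$. Let $\bar\Sigma=E[\Sigma^\pi\mid Y,G]$. Every positive definite $\hat\Theta$ satisfies
$$\operatorname{tr}(\hat\Theta\bar\Sigma)-\log\det\hat\Theta-p\ge\log\det\bar\Sigma .$$
The maximum risk is at least the average risk, so $R_n\ge p^{-1}E\log\det\bar\Sigma-\ell$. Lemma B.3 with $u_j=b_j$ gives the claim.

(ii) **Step 1: the risk given the groups.** Condition on the first $n+m$ observations. Sums over $k$ include $k=0$ and omit indices with $q_k=0$. Put
$$
d_k=\frac{\operatorname{tr}(P_k\Sigma)}{q_k},\qquad W_k=\frac{\operatorname{tr}(P_k\hat\Sigma)}{q_kd_k},\qquad D=\frac1p\sum_kq_k\log d_k-\ell .
$$
The $P_k$ are mutually orthogonal and sum to $I_p$. Therefore
$$
L(\hat\Theta_{\rm MT},\Sigma)=D+\frac1p\sum_kq_k\left(W_k^{-1}-1+\log W_k\right). \tag{A.1}
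$$

Let $\lambda_{k1},\dots,\lambda_{kq_k}$ be the eigenvalues of $P_k\Sigma P_k/d_k$ on the range of $P_k$. They sum to $q_k$. Fischer's determinant inequality gives
$$pD\ge-\sum_{k,l}\log\lambda_{kl}=\sum_{k,l}\varphi(\lambda_{kl}).$$
The variable $W_k$ is an average of independent $\chi^2_m/m$ variables with weights $\lambda_{kl}/q_k$. Since $\varphi(\lambda)\ge(\lambda-1)^2/\{2\max(1,\lambda)\}$ and $\lambda_{kl}\le q_k$,
$$
q_k\operatorname{Var}W_k=\frac2m\Big\{1+\sum_l\frac{(\lambda_{kl}-1)^2}{q_k}\Big\}\le\frac2m\Big\{1+2\sum_l\varphi(\lambda_{kl})\Big\}.
$$

The kurtosis of $W_k$ is at most $3+12/m\le6$. Jensen's inequality gives $E\log W_k\le0$ and $EW_k^{-2}\le m^2/\{(m-2)(m-4)\}\le25/3$. By Cauchy–Schwarz,
$$
E\left(W_k^{-1}-1+\log W_k\right)\le E\frac{(W_k-1)^2}{W_k}\le8\operatorname{Var}W_k .
$$
Substituting in (A.1) and taking expectations,
$$
E\,L\le(1+32/m)\,ED+7E\hat N/p. \tag{A.2}
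$$

**Step 2: comparison with the single regression.** Represent the data as $y_{jt}=g_t'b_j+\varepsilon_{jt}$. Let $\tilde z_t=\eta\lfloor z_t/\eta\rfloor$. Let $\mathcal A_t$ be generated by $\tilde z_1,\dots,\tilde z_t$ and the whole sequence $(g_u)$.

For $k\ge1$, let $p_k=q_k+1$ be the size of group $k$. Let $T_k$ be the sum of squared distances of its loadings from their mean. Then $d_k=1+T_k/q_k$. The map $x\mapsto x\log(1+T_k/x)$ is nondecreasing, so for every $(\beta,w)$,
$$
q_k\log d_k\le p_k\log(1+T_k/p_k)\le\sum_{j\in\text{group }k}\psi(b_j;\beta,w).
$$
Singleton groups may be added on the right, because $\psi\ge0$.

Choose $(\beta,w)$ to be the minimizer in Lemma 1 for $\mathcal A_{n+m}$, evaluated at the rounded history shared by the group. A uniformly chosen outcome has the same joint law with $(g_u)$ as $(J,z)$. For $k=0$, the inequality $\log(1+x)\le\sqrt x$ gives
$$q_0\log d_0\le\hat N\log(1+Mp/\hat N)\le(M\hat Np)^{1/2}.$$
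Hence
$$
ED\le E\log v(\mathcal A_{n+m})-\ell+(M\,E\hat N/p)^{1/2}. \tag{A.3}
$$

**Step 3: the number of groups.** Each $y_{jt}$ has density at most $e^{-x^2/(2M)}$. Let $\alpha_i$ be $\eta$ times the maximum of this function on $[i\eta,(i+1)\eta]$. Since $\eta\le1$,
$$\sum_{i\in\mathbb Z}\sqrt{\alpha_i}\le2\sqrt\eta\,\big(1+\sqrt{\pi M}/\eta\big)\le6\sqrt{M/\eta}.$$
The cell $(i_1,\dots,i_{n+m})$ is occupied with probability at most $\min(1,p\prod_t\alpha_{i_t})\le(p\prod_t\alpha_{i_t})^{1/2}$. Summing over cells, and using $m\le n$ and $p=\eta^{-4n}$,
$$E\hat N/p\le p^{-1/2}(36M/\eta)^n=(36M\eta)^n.$$
Because $\hat N\le p$ and $n\ge2$, it follows that
$$
E\hat N/p\le(E\hat N/p)^{1/2}\le36M\eta. \tag{A.4}
$$

**Step 4: extra observations compensate for rounding.** Given $J$ and $\mathcal A_n$, the remainders $z_t-\tilde z_t$, $t\le n$, are independent. The log-density of the $t$-th remainder oscillates by at most $a_t=\eta(|\varepsilon_t|+1)$ on $[0,\eta)$.

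A density proportional to $e^f$, where $f$ oscillates by at most $a$, has divergence at most $a^2/8$ from the uniform law. Indeed, the divergence equals $\int_0^1u\operatorname{Var}_u(f)\,du$, where $\operatorname{Var}_u$ refers to the density proportional to $e^{uf}$. Thus
$$I(J;z\mid\mathcal A_n)\le\sum_{t\le n}Ea_t^2/8\le n\eta^2/2 .$$

Given $J$ and $\mathcal A_n$, later observations are independent of $z$. The chain rule and data processing give
$$\sum_{t=n}^{n+m-1}I(\tilde z_{t+1};z\mid\mathcal A_t)\le n\eta^2/2 .$$
Fix $t$ whose summand is at most $n\eta^2/(2m)$, and let $\mathcal B_t=\mathcal A_t\vee\sigma(z)$. Apply Lemma B.2 to $\tilde z_{t+1}$. Rounding changes a conditional standard deviation by at most $\eta$, so
$$E\left|\operatorname{Var}(z_{t+1}\mid\mathcal A_t)-\operatorname{Var}(z_{t+1}\mid\mathcal B_t)\right|\le C\eta\sqrt{n/m}.$$

Each of these variances equals $1+g_{t+1}'\Gamma g_{t+1}$, where $\Gamma$ is the corresponding conditional covariance of $b_J$. Both covariances depend only on the first $t$ observations. Averaging over $g_{t+1}$ therefore gives $E|v(\mathcal A_t)-v(\mathcal B_t)|\le C\eta\sqrt{n/m}$.

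Now $v\ge1$, $\mathcal A_t\subset\mathcal A_{n+m}$ and $\mathcal H_n\subset\mathcal B_t$. Lemma 1 yields
$$
E\log v(\mathcal A_{n+m})\le E\log v(\mathcal H_n)+C\eta\sqrt{n/m}. \tag{A.5}
$$
Combining (A.2)–(A.5) proves (ii).

(iii) The first inequality holds because the estimator is label-free. By (i) and $\Phi_n\le\log M$,
$$\Phi_n-R_n\le C\min\{1,(K_n/p)^c\}\le C(K_n/p)^{c/n}\le Cp^{-c/n}.$$
Insert this in (ii). **Q.E.D.**

**Proof of Theorem 2.**

(i) **Step 1: the lower bound.** Since $Q_N-\Phi_n\le\log M$, we may assume $N\ge K_n$. Condition on $G$, and put
$$\bar b(z)=E[b_J\mid z,G],\qquad f_j(z)=\log(1+\|b_j-\bar b(z)\|^2)\in[0,\log4M].$$
Draw $\zeta_1,\dots,\zeta_N$ independently from $\nu$ and take $\beta_k=\bar b(\zeta_k)$.

Let $\tau=(NK_n)^{1/2}$, and let $\delta_j$ be the probability of $\{r_j>\tau\}$ under $N(Gb_j,I_n)$. For outcome $j$, accept $\zeta_k$ with probability $\tau^{-1}r_j(\zeta_k)1\{r_j(\zeta_k)\le\tau\}$. By convexity, the probability that no point is accepted is at most
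$$e^{-N(1-\delta_j)/\tau}\le\delta_j+e^{-N/\tau}.$$
Otherwise, the first accepted point has law $N(Gb_j,I_n)$ conditioned on $\{r_j\le\tau\}$. This law is within total variation $\delta_j$ of the unconditioned one.

Averaging over $j$ and $G$,
$$
Q_N+\ell\le Ef_J(z)+\log(4M)\left\{2P(r_J(z)>\tau)+e^{-N/\tau}\right\}.
$$
Jensen's inequality gives $Ef_J(z)\le E\log v(\mathcal H_n)$. By Lemma B.1 and Markov's inequality, the term in braces is at most $3(K_n/N)^{s/2}$.

**Step 2: the upper bound.** Take minimizers $\beta_k$ in $Q_N$. By projection, we may assume $\|\beta_k\|^2\le S$. Condition on $J$, and let $e_k=1+\|b_J-\beta_k\|^2\in[1,4M]$.

The statistic $n^{-1}\sum_t(z_t-g_t'\beta_k)^2$ has the law of $e_k\chi_n^2/n$. Let $\hat e_k$ be its truncation to $[1,4M]$, and let $\rho=\max_k|\hat e_k-e_k|$. Bernstein's inequality and a union bound give $E\rho\le C\{\log(2N)/n\}^{1/2}$.

If $\hat k$ minimizes $\hat e_k$, then
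$$\psi(b_J;\beta_{\hat k},\hat e_{\hat k})\le\log\min_ke_k+2\rho.$$
Lemma 1 completes the proof.

(ii) Take $A,\Psi$ attaining $\Delta_K$, and choose $B=[A,(\Psi-I_p)^{1/2}]$. Regress $z_t$ on the first $K$ coordinates of $g_t$ by least squares. Given $J=j$, this is a Gaussian regression with coefficient $a_j$, the $j$-th row of $A$, and error variance $\Psi_{jj}$.

Let $\hat a$ be the estimate, $\beta=(\hat a,0)$ and $\kappa=(n-1)/(n-K-1)$. The inverse Wishart mean gives
$$E\left[1+\|b_j-\beta\|^2\mid J=j\right]=\kappa\Psi_{jj}.$$
The residual sum of squares $\mathrm{RSS}$ is distributed as $\Psi_{jj}\chi^2_{n-K}$, independently of $\hat a$. With $w=\kappa\,\mathrm{RSS}/(n-K-2)$, the last two terms of $\psi$ cancel in expectation. Lemma 1 and Jensen's inequality give
$$
\Phi_n\le\frac1p\sum_j\log\Psi_{jj}-\ell+\log\frac{\kappa(n-K)}{n-K-2}.
$$
Now use $\det\Sigma\ge\det\Psi$ and $\log(1+x)\le x$. **Q.E.D.**

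**Proof of Corollary 1.** For the left inequality, apply the lower bound in Theorem 2(i) with $n=n(\epsilon)$ and $N=\lceil(C/\epsilon)^{1/c}K_n\rceil$. For the right inequality, apply the upper bound with $N=e^{H(\epsilon/2)}$. **Q.E.D.**

**Proof of Theorem 3.** If $K\ge p$, then $\Delta_K=0$. If $K\le K_n$, the claim follows from $\Delta_K\le\log M$.

Otherwise let $N=\lceil(KK_n)^{1/2}\rceil$, so that $N\le K<p$. Apply Lemma B.4(ii) to the span of the $N$ vectors attaining $Q_N$. Then use Theorems 2(i) and 1(i):
$$
\Delta_K\le\Delta_N\le Q_N+\sqrt{MN/p}\le R_n+C(K_n/p)^c+C(K_n/N)^c+\sqrt{MN/p}.
$$
Each of $K_n/p$, $K_n/N$ and $N/p$ is at most $2(K_n/K)^{1/2}$. **Q.E.D.**

**Proof of Corollary 2.** Both limits exist by monotonicity. Call the right side $\Delta^*$. For fixed $n$, take suprema in Theorem 3 and let $K\to\infty$. This shows that the left side is at least $\Delta^*$.

Conversely, fix $\epsilon>0$ and choose $K$ with $\Delta_K\le\Delta^*+\epsilon$ on all the classes. By Theorems 1(ii) and 2(ii), there are $n_0$ and $p_0$ such that the matching estimator with $n=m=n_0$ has risk at most $\Delta^*+2\epsilon$ for all $p\ge p_0$.

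For the finitely many $p<p_0$, use the inverse sample covariance matrix. Its risk does not depend on $\Sigma$ and tends to zero as $n\to\infty$. **Q.E.D.**

**Proof of Corollary 3.** Choose $\delta$ so that $K_n=o(p)$, and let $K=\lceil(pK_n)^{1/2}\rceil$. Let $\Sigma=AA'+\Psi$ attain $\Delta_K$.

The matrix $\Psi-\Psi_0=A_0A_0'-AA'$ has at most $K$ negative eigenvalues, each at least $-\|\Psi_0\|_2$. Hence $\sum_j(\Psi_{0,jj}-\Psi_{jj})_+\le K\|\Psi_0\|_2=o(p)$, and so
$$\sum_j\log\Psi_{jj}\ge\sum_j\log\Psi_{0,jj}-o(p).$$
By Lemma B.4(i), $\log\det\Psi\le\log\det\Sigma\le\log\det\Psi_0+o(p)$. Subtract the two bounds and apply Theorem 3. **Q.E.D.**

**Proof of Theorem 4.**

(i) Any decomposition in the definition of $\Delta_K$ has $AA'\preceq\Sigma-I_p$, so $\|A\|_F^2\le KSp/N$. Therefore $\sum_j(\Psi_{jj}-1)\ge Sp(1-K/N)$.

On $[0,S]$ we have $\log(1+x)\ge(x/S)\log M$. Lemma B.4(i) gives $p^{-1}\log\det\Psi\le\ell\le\sqrt{MN/p}$. Thus
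$$
\Delta_K\ge(1-K/N)\log M-\sqrt{MN/p}. \tag{A.6}
$$
Since $N/p\to0$, this proves (i).

(ii) Take $b_j$ to be $\sqrt S$ times the coordinate vector of the sector of $j$. Index the densities $r_k$ by sector, and let $k_*$ be the sector of $J$. The posterior probabilities of the sectors are $\mu_k=r_k(z)/\sum_lr_l(z)$. Then
$$\Phi_n\le E\,v(\mathcal H_n)-1=S\,E(1-\|\mu\|^2)=S\,E(1-\mu_{k_*}).$$

For $k\ne k_*$, the $k$-th column of $G$ is independent of $z$ and of the $k_*$-th column. Integrating it out gives $r_k(z)$ conditional mean one, because $N(0,SI_n)*N(0,I_n)=\nu$. By Jensen's inequality,
$$\Phi_n\le S\,E\min\{1,N/r_{k_*}(z)\}.$$
By (B.1) and the law of large numbers, $n^{-1}\log r_{k_*}(z)\to\frac12\log M>\gamma$ in probability. Hence the right side tends to zero.

The same holds with $n-2m$ in place of $n$ whenever $m=o(n)$. Apply Theorem 1(ii) at that sample size, with $m$ as in Remark 1 following that theorem.

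(iii) Choose $\delta$ with $\frac12\log(M+\delta)<\gamma$, and let $K=\lceil(K_nN)^{1/2}\rceil$. Part (i) and Theorem 3 give $R_n\ge\log M-o(1)$. The estimator $I_p/M$ has loss $\log M-\ell$. **Q.E.D.**

**Proof of Theorem 5.** Use the experiment of Lemma B.3, and let $\bar\Theta=E[\Theta^\pi\mid Y,G]$. The risk of a label-free estimator equals its average over $\pi$. Since the conditional mean minimizes squared error,
$$E\|\hat\Theta-\Theta\|_F^2\ge\sum_{i\ne j}\Theta_{ij}^2-E\sum_{i\ne j}\bar\Theta_{ij}^2 .$$

Let $u_j$ be the rows of $\Theta^{1/2}$. Then $T=I_p+\Theta$ and $I_p\preceq\bar T\preceq2I_p$. A second-order expansion of $\log\det$ around the diagonal of $\bar T$ gives
$$
\frac18\sum_{i\ne j}\bar\Theta_{ij}^2\le\sum_j\log\bar T_{jj}-\log\det\bar T. \tag{A.7}
$$

Let $\mu_j=r_j(z)/\{p\bar r(z)\}$ be the posterior probabilities of $J$. Then
$$E[T_{JJ}\mid\mathcal H_n]=v_u+\mu'\Theta\mu\le v_u+\|\mu\|^2.$$
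By Jensen's inequality, $E\log\bar T_{jj}\le E\log v_u+E\|\mu\|^2$. By Lemma B.1,
$$E\|\mu\|^2=E\mu_J\le E\mu_J^s\le(K_n/p)^s.$$
Lemma B.3 now bounds the expectation of the right side of (A.7) by $Cp(K_n/p)^c$ when $p\ge K_n$. For $p<K_n$ the theorem is trivial, since $\|\Theta\|_F^2\le p$. **Q.E.D.**

**Proof of Theorem 6.** At most $r$ entries $\Lambda_j$ are nonpositive. Otherwise some nonzero vector in the kernel of $Z$ would be supported on them, contradicting $\hat\Theta\succ0$.

Let $\mathcal E$ be spanned by the corresponding $b_j$ and the range of $B'Z$, so that $\dim\mathcal E\le2r$. Let $\Pi$ project onto $\mathcal E^\perp$, and put $e_j=\|\Pi b_j\|^2\le S$. Since $ZB\Pi=0$,
$$\operatorname{tr}(\hat\Theta BB')\ge\operatorname{tr}(\Pi B'\hat\Theta B\Pi)=\sum_j\Lambda_je_j .$$

Define $\varphi_0$ to be $\log M$ on $(-\infty,0]$, $\min(\varphi,\log M)$ on $(0,1]$, and zero on $(1,\infty)$. This function is nonincreasing. Eigenvalue interlacing gives
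$$\operatorname{tr}\varphi(\hat\Theta)\ge\operatorname{tr}\varphi_0(\hat\Theta)\ge\sum_j\varphi_0(\Lambda_j)-r\log M .$$

We claim that $\varphi_0(\Lambda_j)+\Lambda_je_j\ge\log(1+e_j)$. If $\Lambda_j\le0$, then $e_j=0$. If $\Lambda_j\ge1$, use $e_j\ge\log(1+e_j)$. Otherwise use $e_j\le S$ and $(1+e)x-1-\log x\ge\log(1+e)$.

Since $pL=\operatorname{tr}\varphi(\hat\Theta)+\operatorname{tr}(\hat\Theta BB')-p\ell$, we obtain
$$L\ge\frac1p\sum_j\log(1+e_j)-\ell-\frac rp\log M .$$
Lemma B.4(ii) finishes the proof. **Q.E.D.**

## Appendix B

**Proof of Lemma 1.** Condition on $\mathcal H$. The conditional mean of $b_J$ minimizes over $\beta$. What remains is $\log w+v(\mathcal H)/w-1$, which is minimized at $w=v(\mathcal H)$. **Q.E.D.**

**Lemma B.1.** *There is $s\in(0,1/4)$, depending only on $M$ and $\delta$, such that*
$$E\,r_J(z)^s\le K_n^s,\qquad E\{r_J(z)/\bar r(z)\}^s\le K_n^s .$$

**Proof.** We have
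$$
r_J(z)=\prod_{t\le n}\sqrt M\exp\left\{\frac{z_t^2}{2M}-\frac{\varepsilon_t^2}2\right\}. \tag{B.1}
$$
Given $J$, the factors are independent, and $z_t$ is centered Gaussian with variance at most $M$. For $0<u<1/2$, Cauchy–Schwarz gives
$$E\,r_J^u\le\left\{M^{u/2}(1-4u^2)^{-1/4}\right\}^n .$$
Choose $u=2s$ so small that $(1-4u^2)^{-1/(2u)}\le1+\delta/M$. Then $Er_J^{2s}\le K_n^{2s}$, which implies the first claim.

Given $G$, the vector $z$ has density $\bar r$ with respect to $\nu$. So $E\bar r^{-1}=1$, and hence $E\bar r^{-2s}\le1$. The second claim follows by Cauchy–Schwarz. **Q.E.D.**

**Lemma B.2.** *Let $Ex^4\le\kappa^2$, and let $\mathcal A\subset\mathcal B$ be $\sigma$-fields. Then*
$$E\left|\operatorname{Var}(x\mid\mathcal B)-\operatorname{Var}(x\mid\mathcal A)\right|\le6\kappa\sqrt{I(x;\mathcal B\mid\mathcal A)} .$$

**Proof.** Let $P$ and $Q$ be the conditional laws of $x$ given $\mathcal B$ and $\mathcal A$. Their variances are the integrals of $f(x,x')=(x-x')^2/2$ under $P^{\otimes2}$ and $Q^{\otimes2}$.

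The squared Hellinger distance between these product laws is at most $2KL(P\|Q)$. By Cauchy–Schwarz, the variances differ by at most
$$\{2KL(P\|Q)\}^{1/2}\Big\{2\int f^2\,d(P^{\otimes2}+Q^{\otimes2})\Big\}^{1/2}.$$
Use $f^2\le2(x^4+x'^4)$, take expectations, and apply Cauchy–Schwarz again. The resulting constant is $4\sqrt2\le6$. **Q.E.D.**

The next lemma is the main step of the converse. It says that the rest of the cross-section reveals almost nothing about an outcome's next value beyond what its own history and the factors reveal.

**Lemma B.3.** *Let $\|u_j\|^2\le M$ for $j\le p$, and let $T=I_p+(u_i'u_j)_{i,j}$. Let $\pi$ be a uniform permutation. Let $Y$ have columns $y_j=Gb_{\pi(j)}+\varepsilon^{(j)}$, where $\pi$, $G$ and the $\varepsilon^{(j)}\sim N(0,I_n)$ are independent. Put*
$$\bar T=E[T^\pi\mid Y,G],\qquad v_u=1+E\left[\|u_J-E[u_J\mid\mathcal H_n]\|^2\mid\mathcal H_n\right].$$
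*Then*
$$\frac1pE\log\det\bar T\ge E\log v_u-C(K_n/p)^c .$$

**Proof.**

**Step 1: reduction to prediction.** Let $x_j=g'u_{\pi(j)}+\varepsilon_j'$, where $g$ and the $\varepsilon_j'$ are new independent standard Gaussians. Given $(Y,G)$, the vector $x$ has mean zero and covariance $\bar T$.

Thus $\det\bar T=\prod_jw_j$, where $w_j$ is the conditional error variance of the best linear predictor of $x_j$ from $x_{<j}$. Define
$$V_j=\operatorname{Var}(x_j\mid Y,x_{<j},G,g),\qquad U_j=\operatorname{Var}(x_j\mid y_j,G,g).$$
Both are at least one, and $w_j\ge E[V_j\mid Y,G]$.

Moreover, $U_j=1+g'\operatorname{Cov}(u_{\pi(j)}\mid y_j,G)\,g$, so $E[U_j\mid Y,G]$ has the law of $v_u$. The logarithm is 1-Lipschitz on $[1,\infty)$. Lemma B.2 therefore gives
$$
E\log w_j\ge E\log v_u-C\sqrt{\iota_j},\qquad \iota_j=I(x_j;Y,x_{<j}\mid y_j,G,g). \tag{B.2}
$$

**Step 2: the chain rule.** In this step and the next, entropies and informations are conditional on $(G,g)$. Put $\xi_j=(y_j,x_j)$. Since $h(Y)\le\sum_jh(y_j)$,
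$$
\sum_j\iota_j=\sum_jh(x_j\mid y_j)-h(x\mid Y)\le\sum_jh(\xi_j)-h(\xi_1,\dots,\xi_p)=\sum_jI(\xi_j;\xi_{<j}).
$$
Given $\pi(1),\dots,\pi(j-1)$, the variables $\xi_j$ and $\xi_{<j}$ are independent. Hence
$$
\sum_j\iota_j\le\sum_jI\big(\xi_j;\pi(1),\dots,\pi(j-1)\big). \tag{B.3}
$$

**Step 3: soft covering.** Let $\rho_i$ be the density of $\xi_j$ given $\pi(j)=i$, with respect to $\nu\otimes N(0,M+1)$. Let $\bar\rho=p^{-1}\sum_i\rho_i$. The proof of Lemma B.1 applies with one extra factor in (B.1), and gives
$$E\{\rho_{\pi(j)}(\xi_j)/\bar\rho(\xi_j)\}^s\le CK_n^s.$$

Let $F=\{\pi(j),\dots,\pi(p)\}$ and $k=|F|=p-j+1$. The $j$-th term on the right of (B.3) equals
$$E\log\frac{k^{-1}\sum_{i\in F}\rho_i(\xi_j)}{\bar\rho(\xi_j)} .$$
Given $\pi(j)$ and $\xi_j$, the other $k-1$ elements of $F$ form a uniform subset of the other $p-1$ indices. Since $(k-1)p\le k(p-1)$, the conditional mean of the ratio is at most $1+\rho_{\pi(j)}/(k\bar\rho)$.

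Jensen's inequality and $\log(1+x)\le x^s/s$ bound the $j$-th term by $C(K_n/k)^s$. Summing over $k=1,\dots,p$,
$$\frac1p\sum_j\iota_j\le C(K_n/p)^s .$$
Average (B.2) over $j$ and use concavity of the square root. **Q.E.D.**

**Lemma B.4.** *(i) If $\Sigma=AA'+\Psi$ with $\Psi\succeq I_p$ and $\operatorname{rank}A\le K$, then*
$$\log\det\Sigma-\log\det\Psi\le\sqrt{MKp}.$$

*(ii) For every subspace $\mathcal E$ of dimension at most $K$,*
$$\Delta_K(\Sigma)\le\frac1p\sum_j\log\{1+\operatorname{dist}(b_j,\mathcal E)^2\}-\ell+\sqrt{MK/p}.$$

**Proof.** (i) The difference equals $\log\det(I+A'\Psi^{-1}A)$. Since $\operatorname{tr}(A'\Psi^{-1}A)\le Mp$, concavity bounds it by $K\log(1+Mp/K)\le\sqrt{MKp}$.

(ii) Let $\Pi$ project onto $\mathcal E^\perp$, and take $\Psi=I_p+B\Pi B'$. Then $\Sigma-\Psi$ is positive semidefinite with rank at most $K$, and $\Psi_{jj}=1+\operatorname{dist}(b_j,\mathcal E)^2$. Apply (i). **Q.E.D.**
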